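# Spurious Links from Corrupt Data-Streams Need Not Fade with Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directed information computed from corrupt data can report a link between the two ends of any directed chain of corrupt nodes. We ask whether such a link must be weak when the chain is long. We consider binary, time-invariant chains of memory $m$ in which $\ell$ consecutive streams suffer bit flips, packet drops or one-step delays with probability $\epsilon\le 1/2$. The answer changes when $m\epsilon$ is of order one. If $m\epsilon$ is below an absolute constant, the rate of the spurious link decays exponentially in $\ell$. If $m\epsilon$ is above another absolute constant, the worst-case rate is of order $h(\epsilon)$ for every $\ell$, where $h$ is the binary entropy. For bit flips and large $m\epsilon$, our examples come arbitrarily close to the largest possible rate, $h(\epsilon)$. In the measured data, every true link of these examples is weaker than the spurious one by any prescribed factor. Their transition probabilities are positive, though not uniformly in $\ell$.

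## I. Introduction

Directed information is a standard tool for learning who influences whom in a network that can only be observed passively. With exact measurements and a positivity assumption, it recovers the graph of a strictly causal network [2]. Real sensors lose, delay and distort samples. Subramanian, Lamperski and Salapaka [1] showed that the links inferred from such data lie in a *perturbed graph*, which joins nodes across suitable trails of corrupt nodes.

These trails can have any length, so the perturbed graph of a sparse network can be dense. One would like to improve the result by discarding long trails. The hope is plausible. Information that crosses many rarely corrupted nodes is observed many times on its way, and conditioning on those observations should explain it away. In this article we determine, up to constants, when this hope is justified on a chain.

### A. Related Work

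Spurious Granger causality caused by measurement noise is analyzed in [3]. The perturbed graph is developed for nonlinear networks in [1] and for linear networks in [4]. The results of [1] say which directed informations vanish, and do not bound the others.

The closest positive result is due to Zhang and Gopalakrishnan [5]. They prove exponential decay of conditional mutual information in Gibbs distributions under sufficiently weak local noise. Our Theorem 1 is a causal counterpart with an explicit threshold that is uniform over the dynamics. Its proof uses van den Berg's exchange argument [6].

Our main result goes in the opposite direction and treats the analyst as an eavesdropper. Hiding a message from one noisy observer is Wyner's wiretap problem [7]. Circuits that tolerate random leakage from every wire were built in [8], [9], with an overhead that grows with the required security. Here the overhead must be independent of the length of the chain.

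The closest construction is the quantum memory of Gidney and Bergamaschi [10], which builds on [11]. It protects against errors on a line, at a rate above $1/20$, under external classical control. We need protection against observation, a rate close to one, and a schedule computed by time-invariant nodes of bounded memory. We share with [10] the use of a tower of codes with summable redundancy, an idea that goes back to Elias [12]. We treat sparse faults by the method of Gács [13], in the form given in [14].

### B. Our Contribution

For binary chains with $\ell$ consecutive corrupt nodes, we show that the spurious link across these nodes has rate at most $h(\epsilon)$. It decays exponentially in $\ell$ when $m\epsilon<1/144$.

Our main result is an example, for every $\ell$, with memory $O(1/\epsilon)$ and a spurious rate within a constant factor of $h(\epsilon)$. Under bit flips the factor can be made arbitrarily close to one. Thus arbitrarily many corrupt nodes in series can be almost as misleading as a single one. Over a wide range of thresholds, the graph inferred from the example consists of the spurious link alone.

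### C. Paper Organization

Sections II and III describe the dynamics and the corruption. Section IV states the results. Section V constructs the array on which the example rests, and Section VI concludes. The appendices prove the two theorems.

## II. Preliminaries

### A. Notations

We write $y^{(t)}=(y[0],\dots,y[t])$. Logarithms have base 2, and $h$ is the binary entropy function. Distances in $\mathbb Z^2$ use the maximum norm. The *coefficient* of a channel is the largest total variation distance between the output laws of two inputs.

### B. Information Theory Background

We use two known facts about finite random variables.

**Fact 1** ([15, Theorem 1 and (17)]). If $A\to B\to C$ is a Markov chain and the channel from $B$ to $C$ has coefficient at most $p$, then $I(A;C)\le p\,I(A;B)$.

**Fact 2** (leftover hashing [16], [17]). Suppose that $P(\mathbf x\mid\mathbf z)\le 2^{-E}$ with probability at least $1-\gamma$. Then for each $\nu$ there is a map $\phi$ into $\{0,1\}^\nu$ such that $(\phi(\mathbf x),\mathbf z)$ is within total variation $\gamma+2^{(\nu-E)/2}$ of an independent uniform word paired with $\mathbf z$.

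### C. Generative Model

**Definition 1 (Chain of memory $m$).** The generative graph is $1\to2\to\cdots\to N$, the streams are binary, and for $t\ge m$,
$$y_k[t]=f_k\big(y_k[t-m],\dots,y_k[t-1],\;y_{k-1}[t-m],\dots,y_{k-1}[t-1],\;e_k[t]\big).$$
Node 1 has no parent. The functions $f_k$ do not depend on time, and the $e_k$ are independent i.i.d. sequences. The initial samples, those with $t<m$, have an arbitrary joint law independent of the $e_k$.

A chain is *positive* if each node outputs each bit with positive probability after every history. It is then an irreducible aperiodic Markov process of order $m$.

## III. Uncertainty Description

Throughout, the corrupt nodes are $Z=\{i+1,\dots,i+\ell\}$ with $i,\ell\ge1$, and the last node is $j=N=i+\ell+1$.

For $k\in Z$, the *faults* $\zeta_k[t]$ are Bernoulli($\epsilon$) variables with $0<\epsilon\le1/2$. They are independent of each other and of the dynamics. The corrupt sample is $u_k[t]=y_k[t]$ when $\zeta_k[t]=0$. When $\zeta_k[t]=1$, one of the following models applies.

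- *Bit flips:* $u_k[t]=1-y_k[t]$.
- *Packet drops:* $u_k[t]=u_k[t-1]$.
- *Delays:* $u_k[t]=y_k[t-1]$.

Samples at time $-1$ are zero. These are binary instances of the three corruption models of [1].

The measured stream $w_k$ is $u_k$ for $k\in Z$ and $y_k$ otherwise. Let $W$ be the collection of all measured streams, and let $W_{\bar k}$ omit $w_k$.

**Definition 2 (Strength of a link).** For $k\ne k'$, put
$$I_t(k\to k')=I\big(w_k^{(t-1)};\,w_{k'}[t]\ \big|\ W_{\bar k}^{(t-1)}\big).$$
The sum $\sum_{t=1}^T I_t$ is the conditional directed information used in [1]. We write $\underline I$ and $\overline I$ for the lower and upper limits of $\frac1T\sum_{t=1}^TI_t$.

For every $\ell$, the link $i\to j$ is a spurious link of the perturbed graph of [1].

## IV. Strength of Spurious Links

### A. Upper Bounds

**Proposition 1.** *For every chain and each corruption model, $\overline I(i\to j)\le h(\epsilon)$.*

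*Proof.* Let $z=j-1$ and $O=W_{\bar i}$. For $t\ge m$, the sample $y_j[t]$ is independent of $y_i^{(t-1)}$ given $(y_z^{(t-1)},O^{(t-1)})$. Hence
$$I_t(i\to j)\le D_t:=I\big(y_z^{(t-1)};O[t]\ \big|\ O^{(t-1)}\big).$$
Put $A_t=H(y_z^{(t)}\mid O^{(t)})\ge0$. Since $P(u_z[t]\neq y_z[t])\le\epsilon$, the chain rule gives $A_t\le A_{t-1}-D_t+h(\epsilon)$. Summing over $t$ proves the claim. ∎

**Theorem 1.** *Let $\theta=2(144\,m\epsilon)^{\lceil \ell/2\rceil}$. If $\theta\le1/2$, then for every chain of memory $m$ and each corruption model,*
$$\overline I(i\to j)\le h(\theta).$$

*Proof.* See Appendix A. ∎

### B. Main Result: Links That Do Not Fade

Let $\kappa=1$ for bit flips, and let $\kappa=1/32$ for packet drops and delays.

**Theorem 2.** *For every $\delta>0$ there is a constant $C(\delta)$ with the following property. For each corruption model, every $\epsilon\in(0,1/2]$ and every $\ell\ge1$, there is a positive chain of memory at most $C(\delta)/\epsilon$ such that*
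$$\underline I(i\to j)\ \ge\ (\kappa-\delta)\,h(\epsilon),$$
$$\overline I(k\to k')\ \le\ \delta\,h(\epsilon)\qquad\text{for every other ordered pair }(k,k').$$
*These bounds hold for every initial law, including the stationary one. For fixed $\delta$, the number of uncorrupted nodes is $\ell^{o(1)}$ as $\ell\to\infty$.*

*Proof.* See Section V and Appendix B. ∎

**Corollary 1.** *Fix a corruption model. Let $\Gamma(\ell,m,\epsilon)$ be the supremum of $\overline I(i\to j)$ over all $i$ and all chains of memory $m$. There is an absolute constant $C$ such that:*

1. *if $m\epsilon<1/144$, then $\Gamma$ tends to zero exponentially in $\ell$;*
2. *if $m\epsilon\ge C$, then $h(\epsilon)/40\le\Gamma\le h(\epsilon)$ for every $\ell$.*

*Proof.* Combine Proposition 1, Theorem 1, and Theorem 2 with $\delta=1/160$. ∎

**Example 1.** A simple scheme shows the difficulty. Let each corrupt node encode a message bit as the parity of $\lambda$ otherwise random samples, and let its child decode and re-encode. Under bit flips, each node exposes the message through a channel of coefficient $(1-2\epsilon)^\lambda$. For fixed $\lambda$ and $\epsilon<1/2$, these independent exposures eventually reveal the bit. Taking $\lambda$ of order $\epsilon^{-1}\log\ell$ prevents this, but the memory then grows and the rate falls with $\ell$. Theorem 2 avoids both losses by spreading the protection over many nodes.

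**Remark 1.** Let $\delta<\kappa/2$ in Theorem 2. Any threshold strictly between $\delta h(\epsilon)$ and $(\kappa-\delta)h(\epsilon)$ keeps the spurious link and removes all true links. This is a worst-case statement about directed information. It does not exclude recovery by other statistics.

## V. A Masking Array

We build a planar array of gates that carries information upward and hides it from sparse observations. Rows will later correspond to nodes, and columns to time.

### A. Construction

Let $F$ be a finite vector space over $\mathbb F_2$. The site $(a,t)\in\mathbb Z^2$ lies in row $a$ and column $t$. It receives $s\in F$ from the left and $v\in F$ from below, and it sends outputs to the right and upward. There are four gates:
$$\mathsf I:(s,v)\mapsto(s,v),\qquad \mathsf A:(s,v)\mapsto(s,v+s),\qquad \mathsf B:(s,v)\mapsto(s+v,v),$$
and $\mathsf R$, which allows any outputs.

An assignment of values to the wires is *valid* if it obeys every gate. Valid assignments form a vector space. In every gate, each input has an allowed output and each output has an allowed input. A valid assignment on a rectangle therefore extends to the plane, one row or column at a time.

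Fix integers $c\ge5$ and $J\ge1$, and put
$$K=4J,\qquad b_k=2^{c+k},\qquad n_k=b_1\cdots b_k,\qquad n_0=1,\qquad n_{-1}=0.$$
An integer $a$ has digits $0\le a_k<b_k$ defined by $a\equiv\sum_{k=1}^Ka_kn_{k-1}\pmod{n_K}$. We call $0$, $1$ and $b_k-1$ *service* digits, and the others *data* digits. For distinct digits $x,x'$, set
$$\tau(x,x')=\begin{cases}\mathsf R&\text{if both are service digits},\\ \mathsf A&\text{if $x=1$ and $x'$ is a data digit},\\ \mathsf B&\text{if $x'=1$ and $x$ is a data digit},\\ \mathsf I&\text{otherwise.}\end{cases}$$

**Definition 3 (Array).** If $a\equiv t\pmod{n_K}$, the gate at $(a,t)$ is $\mathsf I$. Otherwise, the *level* of the site is the least $k$ with $a_k\ne t_k$. The gate is then $\tau(a'_k,t'_k)$, where $(a',t')=(a-n_{k-2},\,t-n_{k-2})$.

The level depends only on $a-t$. Along a diagonal of level $k$, the gate can change only on entering a row $a\equiv n_{k-2}\pmod{n_{k-1}}$. The shift by $n_{k-2}$ is needed only for Lemma 4.

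For $0\le k\le K$, a *$k$-block* is an interval of $n_k$ integers that starts at a multiple of $n_k$. A *$k$-square* is a product of two $k$-blocks, and its *type* is the gate at its upper right site. For $k\ge1$, a $k$-square consists of $(k-1)$-squares, called *cells*, indexed by digit pairs $(x,x')$. By Definition 3, in a $k$-square of type $g$:

- the cell $(x,x')$ has type $\tau(x,x')$ if $x\ne x'$;
- the cell $(x,x)$ has type $g$ if $x\neq0$.

The type of the cell $(0,0)$ will not matter.

**Definition 4 (Logical value).** Let $\pi_0$ be the identity on $F$. Split $z\in F^{n_k}$ into consecutive parts $z^0,\dots,z^{b_k-1}$ of equal length, and put
$$\pi_kz=\big(\pi_{k-1}z^x-\pi_{k-1}z^2\big)_{x=3}^{b_k-2}.$$

The map $\pi_k$ is linear and onto a power of $F$. The fraction of dimensions that it retains is
$$\prod_{q\le k}(1-4/b_q)\ \ge\ 1-4\cdot2^{-c}.\tag{1}$$
Gates act on powers of $F$ coordinatewise.

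**Lemma 1.** *An assignment on the four sides of a $k$-square of type $g$ extends validly to the square if and only if the four logical values obey $g$.*

*Proof.* The case $k=0$ is immediate. By induction and the surjectivity of $\pi_{k-1}$, we may replace every cell by one gate acting on logical values.

Consider first the service rows and columns. Their inputs reach $\mathsf R$ cells, either directly or through the cell $(0,0)$. Their outputs come from $\mathsf R$ cells, either directly or through $\mathsf I$ cells and the cell $(b_k-1,b_k-1)$. These boundary values are therefore unconstrained.

The cell $(1,1)$ is fed by two $\mathsf R$ cells, so its outputs $(r,r')$ are arbitrary. Row 1 adds $r$ to every data column, and column 1 adds $r'$ to every data row. Both then enter $\mathsf R$ cells.

Let $s^x,v^x$ be the inputs and $\hat s^x,\hat v^x$ the outputs of row $x$ and column $x$. The only remaining constraint is that, for some $r,r'$,
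$$(s^x+r',\;v^x+r)\mapsto(\hat s^x,\hat v^x)\quad\text{obeys $g$ for every data digit $x$.}\tag{2}$$
Some $r,r'$ always satisfy (2) for $x=2$. Since $g$ is a linear relation, (2) then holds for all $x$ exactly when the differences from $x=2$ obey $g$. ∎

### B. Secrecy of the Array

Write $\omega_\xi$ for the values that an assignment $\omega$ gives to the four wires of a site $\xi$.

**Lemma 2.** *Let $1\le k\le K-2$, and let $B$ be any square box of side at most $n_{k-1}$ containing a site $\xi$. For every valid $\omega$ there is a valid $\omega'$ that agrees with $\omega$ on $B$ and vanishes at all sites farther than $3n_{k+2}$ from $\xi$.*

*Proof.* *Choice of scale.* For $q\ge k$, each side interval of $B$ meets at most two $(q-1)$-blocks. For at most one $q$ does it meet two that lie in the same $q$-block. So we can choose $q\in\{k,k+1,k+2\}$ such that $B$ meets at most one cell of each $q$-square. Let $Q$ be the set of cells that meet $B$.

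We first construct the logical values of $\omega'$, treating each cell as one gate. A wire is *main* if it lies on a data row or column, or if it lies on row 1 or column 1 strictly inside a $q$-square. All other wires are *auxiliary*. An $\mathsf I$ cell imposes two separate equalities, and an $\mathsf R$ cell imposes nothing. Every other cell has four wires of the same kind. The two kinds can therefore be treated separately.

*Auxiliary wires.* Cutting at the $\mathsf R$ cells splits these wires into groups with no constraints between them. Each group is one segment of a row or column, or two segments that cross in a corner cell. The $q$-squares that a group meets all touch one another, at least at a corner. Keep the values of $\omega$ on the groups that contain a wire of $Q$, and put zero on the rest.

*Main wires.* Call a solution of (2) *flat* if $s^x,v^x,\hat s^x,\hat v^x$ do not depend on $x$. Any four flat boundary values are attainable by choosing $r,r'$. There are two cases.

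Suppose that $Q$ is a single cell $(x,x')$ with distinct data digits. If $x<x'$, this cell carries $\hat s^x$ and $v^{x'}+r$. In each of the four gates, the horizontal output and the vertical input can be prescribed independently. Hence some flat solution agrees with $\omega$ on $Q$. The case $x>x'$ is symmetric.

Otherwise, at most one data digit $x$ occurs among the indices of cells of $Q$. Indeed, in a direction in which $Q$ has two cells, their digits are $b_q-1$ and $0$. Take $x=2$ if no data digit occurs. In each $q$-square that meets $B$, keep the values on row 1 and column 1, and use the values $s^x,v^x,\hat s^x,\hat v^x$ of $\omega$ for every data digit. These flat solutions agree with $\omega$ on $Q$, and with one another on common sides.

In both cases, put zero on the data wires of all remaining sides of $q$-squares. Complete each remaining square by a flat solution, using the zero solution when its four boundary values vanish.

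*Lifting.* Use $\omega$ on the cells of $Q$ and on their sides. On every other side of a cell, choose a preimage of the logical value, taking zero for zero. Fill the other cells by Lemma 1, using zero in those with zero boundary. The result is supported on the $q$-squares that meet $B$ and those that touch them. These lie within distance $3n_q$ of $\xi$. ∎

We now run the array at random on rows $0,\dots,L-1$ and columns $0,\dots,T-1$. The left inputs are fixed. The bottom inputs and the outputs of the $\mathsf R$ gates are independent and uniform. Let $\omega_{\rm top}$ collect the values $\omega_\xi$ in the top row.

**Lemma 3.** *For every $\eta\in(0,1)$ there is $p=p(c,\eta)>0$ with the following property. Suppose that $2^J\ge\log(2L/\eta)$. Pass the values $\omega_\xi$ through independent channels of coefficient at most $p$, with outputs $U=(U_\xi)$. Then*
$$I(\omega_{\rm top};U)\le4\eta\,(T+L)\log|F|.$$

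*Proof.* *Reduction to erasures.* Let $U'$ be the outputs other than $U_\xi$. Fact 1, applied given $U'$, yields
$$I(\omega_{\rm top};U_\xi\mid U')\le p\,I(\omega_{\rm top};\omega_\xi\mid U').$$
So the information does not decrease if the channel at $\xi$ is replaced by one that reveals $\omega_\xi$ with probability $p$ and erases it otherwise (compare [15, Section 6]). Replace all channels in turn. It remains to bound the average of $I(\omega_{\rm top};\omega_S)$, where $S$ contains each site of the rectangle independently with probability $p$.

*Sparsity.* Put $\beta_0=0$, $\beta_r=3n_{4r-1}$ and $S_0=S$. For $1\le r\le J$, let $S_r$ consist of those $\xi\in S_{r-1}$ for which some $\xi'\in S_{r-1}$ satisfies
$$4\beta_{r-1}<|\xi-\xi'|\le\beta_r.$$
The event $\xi\in S_{r-1}$ depends only on $S$ within distance $2\beta_{r-1}$ of $\xi$. The events for $\xi$ and $\xi'$ are therefore independent. Since $2\beta_r+1\le n_{4r}$, the numbers $p_r=\max_\xi P(\xi\in S_r)$ satisfy $p_r\le n_{4r}^2p_{r-1}^2$. Hence
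$$p_r\le(\Lambda p)^{2^r},\qquad \Lambda=\prod_{r\ge1}n_{4r}^{2/2^r}.$$
The product converges because $\log n_{4r}=O(cr+r^2)$.

Call the union of the top row and the left column the *rim*. Let $S^*$ consist of $S_J$ and, for each $1\le r\le J$, the points of $S_{r-1}$ within distance $2\beta_r$ of the rim. Choose $p$ so that $\Lambda p\le1/2$ and $\sum_{r\ge1}n_{4r}(\Lambda p)^{2^{r-1}}\le\eta/2$. Then
$$\mathbb E|S^*|\le TL\,2^{-2^J}+(T+L)\eta/2\le\eta(T+L).$$

*Removal of the other points.* Let $\omega$ be valid on the rectangle and zero on $S^*$, and extend it to the plane. For $r=J,\dots,1$, treat the points $\xi\in S_{r-1}\setminus(S_r\cup S^*)$ one at a time. The box of radius $4\beta_{r-1}$ about $\xi$ has side at most $n_{4r-4}$. Apply Lemma 2 to this box and the current assignment, with $k=4r-3$, and subtract the result.

This step makes the assignment vanish at $\xi$. Since $\xi\notin S_r$, every other point of $S_{r-1}$ is either set to zero or left unchanged. This includes all points treated earlier. Since $\xi\notin S^*$, no site within distance $\beta_r$ of the rim changes. This includes the rim and all points of $S^*\setminus S_{r-1}$. At the end, the assignment vanishes on $S$ and has its original values on the rim.

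Let $\mathcal G$ be the space of valid assignments on the rectangle with zero left inputs. We have shown that its subspaces $\{\omega_S=0\}$ and $\{\omega_{S^*}=0\}$ have the same projection on the top row. The random assignment is uniform on a coset of $\mathcal G$. Hence, for each fixed $S$, we have $H(\omega_{\rm top}\mid\omega_S)=H(\omega_{\rm top}\mid\omega_{S^*})$, and so
$$I(\omega_{\rm top};\omega_S)\le H(\omega_{S^*})\le4|S^*|\log|F|.$$
Averaging over $S$ finishes the proof. ∎

### C. Computing the Gates Locally

A node of bounded memory cannot store the digits of the time index. The next lemma shows that it does not need them.

**Lemma 4.** *There is an $n_K$-periodic map $\mathrm{tag}$ from $\mathbb Z$ to a set of 30 elements such that the gate at $(a,t)$ is a function of $\mathrm{tag}(a)$, $\mathrm{tag}(t)$, $\mathrm{tag}(2a-t)$ and the gate at $(a-1,t-1)$.*

*Proof.* Divide the digits into five classes: $\{0\}$, $\{1\}$, $\{2\}$, $\{b_k-1\}$ and the rest. Say that $a$ is *marked at $k$*, for $2\le k\le K$, if $a\equiv n_{k-2}\pmod{n_{k-1}}$. This means that the lowest nonzero digit of $a$ is $a_{k-1}=1$, so there is at most one such $k$. The tag records the class of $a_1$, whether $a$ is marked, and, if so, the class of $a_k$. It does not record $k$.

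Suppose that $a$ and $t$ are marked at $k$ and $k'$. The lowest nonzero digit of $2a-t$ is $1$ if $k=k'$, is $2$ if $k<k'$, and is $b_{k'-1}-1$ if $k>k'$. The three tags therefore reveal whether $k=k'$. Use the first of the following rules that applies.

1. If $a_1$ and $t_1$ have different classes, output $\tau(a_1,t_1)$.
2. If $a$ and $t$ are marked at the same $k$, and $a_k$ and $t_k$ have different classes, output $\tau(a_k,t_k)$.
3. Copy the gate at $(a-1,t-1)$.

The outputs of rules 1 and 2 depend only on the classes and agree with Definition 3.

For rule 3, the claim is clear if $a\equiv t\pmod{n_K}$. On a diagonal of level $k$, the pair $(a'_k,t'_k)$ changes at every site if $k=1$, and otherwise only where $a$ and $t$ are marked at $k$. Its new value is $(a_k,t_k)$. If rule 3 applies at such a site, these distinct digits have the same class, so both lie in $\{3,\dots,b_k-2\}$. The old and the new gate are then both $\mathsf I$. ∎

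## VI. Conclusion

On binary chains, the product of memory and fault probability decides whether long spurious links can be neglected. When it is small, they decay exponentially for all dynamics. When it is a large constant, their worst-case strength has the same order at every distance, and they can dominate all true links. Long trails therefore cannot be dropped from the perturbed graph of [1], even approximately, without further assumptions.

### Future Work

The two constants in Corollary 1 are far apart, and we have not determined the best $\kappa$ for packet drops and delays. The smallest transition probability in our examples depends on $\ell$. We do not know whether Theorem 2 holds with a lower bound on these probabilities that is independent of $\ell$.

## Appendix A: Proof for Theorem 1

Fix $t\ge(\ell+1)m$. Write $O=W_{\bar i}^{(t-1)}$, $X=y_i^{(t-1)}$ and $Y=y_j[t]$. The *hidden sites* are $o=(j,t)$ and the pairs $(k,s)$ with $i\le k<j$ and $s<t$. Two sites are adjacent if their nodes differ by at most 1 and their times by at most $m$, or if both times are less than $m$. Given $O$, the law of the hidden samples is proportional to a product of factors, each involving only mutually adjacent sites.

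*Exchange.* Draw two copies of the system that are conditionally independent given $O$. Each copy, together with its faults, has the original marginal law. Let $\mathcal K$ consist of $o$ and the disagreement sites joined to $o$ by paths of disagreement sites.

If a factor involves a site of $\mathcal K$, then all its disagreement sites lie in $\mathcal K$. Exchanging the two copies on $\mathcal K$ therefore preserves the joint law of the hidden samples. It also preserves $\mathcal K$.

Let $\mathcal B$ be the event that $\mathcal K$ contains a site of node $i$. Outside $\mathcal B$, the exchange turns $(X,Y)$ into $(X,Y')$, where $Y'$ belongs to the second copy. The laws of $(O,X,Y)$ and $(O,X,Y')$ are thus within total variation $P(\mathcal B)$. That is,
$$\mathbb E\,\big|P(Y=1\mid O,X)-P(Y=1\mid O)\big|\le P(\mathcal B).\tag{3}$$

*Counting.* On $\mathcal B$ there is a self-avoiding path from $o$ whose next $\ell$ sites are disagreements at corrupt nodes. All their times are at least $m$. At each of these sites, one copy differs from the common measurement and so has a fault. Hence one copy has faults at $r=\lceil\ell/2\rceil$ of them.

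Their positions along the path can be chosen in at most $2^\ell\le4^r$ ways. Let $g_1,\dots,g_r$ be the successive gaps, starting from $o$, so that $\sum_q g_q\le2r$. At most $(2g+1)(2gm+1)\le9g^2m$ sites can follow a given site after a gap $g$. By the arithmetic–geometric mean inequality, the faulty sites can be placed in at most $\prod_q 9g_q^2m\le(36m)^r$ ways. Therefore
$$P(\mathcal B)\le2(144\,m\epsilon)^r=\theta.$$

Finally, $|h(x)-h(x')|\le h(|x-x'|)$, and $h$ is concave and increases on $[0,1/2]$. So (3) gives $I_t(i\to j)\le h(\theta)$. ∎

## Appendix B: Proof for Theorem 2

Let $\eta>0$ be small. The constants in $O(\eta)$ are absolute. The constants in $O(1)$ may depend on the chain, but not on the horizon or the initial state.

Put $d=\lceil1/\eta\rceil$ and $L=\lceil\ell/d\rceil$. Choose $c\ge5$ with $4\cdot2^{-c}\le\eta$. Take $p\le\eta$ from Lemma 3, and take the least $J\ge1$ allowed there. The numbers $d$, $c$ and $p$ depend only on $\eta$.

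### Step 1: A wiretap code

For bit flips, let $\mathcal V$ be the binary symmetric channel with crossover probability $\epsilon$, and let $\kappa'=1$. For the other models, let $\kappa'=1/16$, and let $\mathcal V$ act on a bit $x$ as follows. It draws independent Bernoulli($\epsilon$) variables $\zeta,\zeta'$. It outputs $\zeta'$, together with $x(1-\zeta)$ if $\zeta'=0$, or with $(x,\zeta)$ if $\zeta'=1$.

Let $C_1$ be a large constant depending only on $\eta$, and put
$$\lambda=\lceil C_1/\epsilon\rceil,\qquad \sigma=\Big\lfloor\frac{(1-2\eta)\kappa'\lambda h(\epsilon)}{d+1}\Big\rfloor,\qquad \nu=\sigma(d+1).$$

*Claim.* There is a randomized encoder from $\nu$ bits to $\lambda$ bits such that the codeword determines the message, and such that the encoder followed by $\mathcal V^{\otimes\lambda}$ has coefficient at most $p/d$.

Let $\mathbf x$ be uniform on $\{0,1\}^\lambda$, with channel output $\mathbf z$. Put $E=(1-\eta)\kappa'\lambda h(\epsilon)$.

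- For bit flips, $P(\mathbf x\mid\mathbf z)\le2^{-E}$ whenever at least $(1-\eta)\epsilon\lambda$ bits flip.
- For the other channel, a position has $(x,\zeta,\zeta')=(1,1,0)$ with probability at least $\epsilon/4$. Each such position contributes a factor of at most $\epsilon$ to $P(\mathbf x\mid\mathbf z)$. Since $h(\epsilon)\le2\epsilon\log(1/\epsilon)$, having $\epsilon\lambda/8$ such positions gives the same bound.

By Chebyshev's inequality, the bound fails with probability at most an absolute constant times $1/(\eta^2C_1)$. Also $E-\nu\ge2\eta\kappa'C_1$, because $h(\epsilon)\ge2\epsilon$.

Fact 2 now gives a map $\phi$ into $\{0,1\}^{\nu+1}$ whose total variation error $\gamma'$ tends to zero as $C_1$ grows, uniformly in $\epsilon$. By Markov's inequality, at least half of the words $\mu$ satisfy
$$\big\|2^{\nu+1}P(\phi(\mathbf x)=\mu,\ \mathbf z=\cdot\,)-P_{\mathbf z}\big\|_1\le4\gamma'.$$
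Use $2^\nu$ of these words as messages, and encode $\mu$ by a uniform element of $\phi^{-1}(\mu)$. After normalization, each output law is within $8\gamma'$ of $P_{\mathbf z}$ in the same norm. The coefficient is therefore at most $8\gamma'$, which proves the claim for large $C_1$.

### Step 2: Frames

Let $g=d$ for bit flips and $g=1$ otherwise. A *frame* starts with the header $01^{g+1}$. It continues with a control field of absolutely bounded length and a payload of $\lambda$ bits. These fields are cut into groups of $g$ bits, the last possibly shorter, and each group is preceded by a zero. In a sequence of frames, the header occurs only at the start of a frame.

Let $M$ be the frame length, and let $F=(\mathbb F_2^\sigma)^d$. For large $C_1$, we have $M\le(1+2\eta)\lambda$ for bit flips and $M\le2(1+2\eta)\lambda$ otherwise. Consequently,
$$(\kappa-O(\eta))\,h(\epsilon)\le\frac{\log|F|}{M}\le\frac{\nu}{M}\le h(\epsilon).\tag{4}$$

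Suppose that the control fields are fixed. Then a corrupt sequence of frames can be computed from the outputs of $\mathcal V$ on its payload bits and from independent randomness. This is immediate for bit flips. In the other models, each payload bit lies between two fixed zeros. Take $\zeta$ to be the fault at that bit. Take $\zeta'$ to be the fault at the preceding slot for packet drops, or at the following slot for delays. These faults are distinct for distinct payload bits. The outputs of $\mathcal V$ and the remaining faults then determine the corrupt samples in order.

### Step 3: The chain

Node 1 outputs a one exactly when its last $M-1$ samples are zero. Node 2 starts a frame after each such one. Every later node finds the frame boundaries from the latest header in its parent's stream. It emits its frame number $t$ just after the parent's frame number $t$ ends.

A frame will depend only on the parent's last three complete frames, the node's own previous frame, and fresh randomness. The node generates it bit by bit, from the conditional law given the bits already emitted. Invalid fields are decoded as zero, and a node outputs zero whenever its rule is undefined. These rules are time-invariant and have memory $m=4M\le C(\eta)/\epsilon$.

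Define the *control symbol* of the site $(a,t)$ to consist of its gate, $\mathrm{tag}(t)$ and $\mathrm{tag}(2a-t)$. By Lemma 4, it is computable from $\mathrm{tag}(a)$ and the control symbols at $(a-1,t)$, $(a-1,t-1)$ and $(a-1,t-2)$.

*Nodes before $i$.* These nodes are deterministic and have zero payloads. Node 2 sets a pulse bit in every control field. Each of the next $\log n_K$ nodes keeps a toggle bit in its control field and passes on every second pulse. This leaves one pulse every $n_K$ frames.

Each of the next $n_K$ nodes delays the pulse by one frame and copies a control symbol from its parent. At the pulse, it replaces that symbol by a prescribed one. Together these nodes write the $n_K$-periodic sequence of control symbols of row $-1$.

The next node is $i=n_K+\log n_K+3$. For fixed $\eta$, the number $J$ is at most of order $\log\log\ell$, and $\log n_K$ is of order $J^2$. Hence $i=\ell^{o(1)}$.

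*Node $i$.* It copies the control symbol. Its payload is a fresh uniform element of $F$, padded with zeros.

*Corrupt nodes.* Node $i+ad+e$, with $1\le e\le d$, executes row $a$ on the $e$-th coordinate of $F$. If $e=1$, it computes the control symbol, with $\mathrm{tag}(a)$ built into its rule. Otherwise it copies that symbol.

The node reads a vector $v\in F$ from its parent's frame and a state $s\in\mathbb F_2^\sigma$ from its own previous frame. It applies the gate to $(s,v_e)$, drawing fresh uniform outputs if the gate is $\mathsf R$. The updated pair $(s,v)$ is a message of $\nu$ bits, which it encodes afresh by Step 1.

*Node $j$.* Its payload is the vector $v$ decoded from its parent, padded with zeros. Its control field is zero.

By induction along the chain, every initial state leads within bounded time to correct frames and control symbols. Their phase is determined by the initial state. From then on the corrupt nodes run the random array, with some left inputs.

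### Step 4: Information in the chain

Fix the initial state and a horizon $T'$. Let $O$ be the measured streams other than $y_i$ and $y_j$. Over this horizon, put
$$\Delta=I(y_i;y_j)-I(y_j;O),\qquad \Delta_k=I(w_k;W_{\bar k})\quad(k\ne i,j).$$
Choose column 0 at the start of the first period after the chain has settled. Condition on the samples that precede this column at each node, and discard the samples after the last complete column. This involves $O(1)$ bits and leaves $T=T'/M-O(1)$ columns with fixed left inputs. If $d$ does not divide $\ell$, we complete the last row for the analysis, using zero left inputs.

Let $X$ and $Y$ be the sequences of payload vectors of nodes $i$ and $j$. Starting from $Y$, continue the array with fresh randomness until its height is a multiple of $n_K$. Every $K$-square has type $\mathsf I$. By Lemma 1, the resulting outputs determine the logical value of each complete $K$-block of $X$. Data processing and (1) give
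$$I(X;Y)\ge(1-\eta)T\log|F|-O(1).$$

The sequence $Y$ is a function of $\omega_{\rm top}$. At a site $\xi$, at most $d$ nodes encode messages, and each message is a function of $\omega_\xi$. Their outputs through $\mathcal V$ form a channel of coefficient at most $p$, independently across sites. Step 2 and Lemma 3 give
$$I(Y;O)\le4\eta T\log|F|+O(1).$$

For $k<i$, the stream $w_k$ is deterministic. For $k\in Z$, it is independent of the other streams given the messages of node $k$. These messages pass through independent channels, so Fact 1 gives $\Delta_k\le p\nu T+O(1)$. With (4), we conclude that
$$\Delta\ge(\kappa-O(\eta))\,h(\epsilon)\,T'-O(1),\qquad \Delta_k\le\eta\,h(\epsilon)\,T'+O(1).\tag{5}$$

### Step 5: Positivity

Now let every node flip each of its output bits independently with probability $\rho\in(0,1/2)$. The resulting chain is positive and has the same memory.

Cut the times $t\ge m$ into blocks of length $T'$. Let $\Sigma_q$ be the state before block $q$. It consists of the last $m$ ideal samples of each node and the last sample of each corrupt stream. Its entropy is at most $C_0=N(m+1)$. Let $A$ be any collection of measured streams, with samples $A_q$ in block $q$. The Markov property gives
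$$H(A_q\mid\Sigma_q)\le H(A_q\mid\text{earlier samples of }A)\le H(A_q\mid\Sigma_q)+C_0.$$

Each of $\Delta$ and $\Delta_k$ is a signed sum of at most four joint entropies of such collections. Its increment over a block is therefore within $4C_0$ of an average of its one-block values from fixed initial states. There are finitely many states, and the one-block values are continuous in $\rho$.

First choose $T'$ so large that $4C_0$ and the $O(1)$ terms in (5) are at most $\eta h(\epsilon)T'$. Then choose $\rho$ small. For every initial law, $\Delta$ now grows at rate at least $(\kappa-O(\eta))h(\epsilon)$, and each $\Delta_k$ grows at rate at most $O(\eta)h(\epsilon)$.

### Step 6: Directed information

Since conditioning reduces entropy,
$$\sum_tH\big(y_j[t]\mid W_{\bar i}^{(t-1)}\big)\ge H(y_j\mid O)-O(1).$$
Given the initial samples, $y_j^{(t)}$ is a function of $y_i^{(t-1)}$ and of noise independent of the whole stream $y_i$. The initial samples have entropy $O(1)$, so
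$$\sum_tH\big(y_j[t]\mid W^{(t-1)}\big)\le\sum_tH\big(y_j[t]\mid y_j^{(t-1)},y_i^{(t-1)}\big)\le H(y_j\mid y_i)+O(1).$$
Subtracting gives $\sum_tI_t(i\to j)\ge\Delta-O(1)$.

For $k\ne i,j$ and any $k'\neq k$,
$$I_t(k\to k')\le I\big(w_k;W_{\bar k}[t]\mid W_{\bar k}^{(t-1)}\big),\qquad I_t(k'\to k)\le I\big(W_{\bar k};w_k[t]\mid w_k^{(t-1)}\big).$$
By the chain rule, each right side sums over $t$ to at most $\Delta_k$.

The only remaining pair is $(j,i)$. Node $i$ and its parent are measured exactly, so $I_t(j\to i)=0$ for $t\ge m$. Taking $\eta$ sufficiently small in terms of $\delta$ completes the proof. ∎
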